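\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\hG}{\widehat{\mathcal{G}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\hx}{\widehat{\mathbf{x}}}
\newcommand{\hz}{\widehat{\mathbf{z}}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\hs}{\widehat{\sigma}}
\newcommand{\ts}{\widetilde{\sigma}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\hVar}{\widehat{\mathrm{Var}}}
\DeclareMathOperator{\sd}{sd}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Short Proofs of Global Optimality Guarantees for\\ Scalable Distributionally Robust Optimization}
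\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variance regularized distributionally robust optimization (DRO) becomes cheaper when the data are replaced by cluster centers or by a stratified sample. Bose, Sinha and Mai bounded the resulting loss of global optimality. We derive both bounds from the triangle inequality for the standard deviation, applied to two couplings. For clustering, a few lines give their full theorem, with a smaller error and one assumption fewer. For stratified sampling, their theorem is false as printed, even in their facility location model. We prove their error bound, with the same constants, after multiplying the failure probability by the number of feasible decisions. The argument also gives a bound that needs neither bounded utilities nor a lower bound on the variance. Finally, we give a short proof of their discretization theorem and correct their end to end learning theorem.
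\end{abstract}

\section{Introduction}
Distributionally robust optimization (DRO) protects a decision against errors in an empirical distribution. In facility location and security games, the data $\hx_1,\ldots,\hx_N$ describe types of clients or attackers, and the utility $F(\bz,\bx)$ of a decision $\bz$ is a non-convex fraction. Bose, Sinha and Mai~\cite{bsm} solve the variance regularized form of this problem as a mixed integer second order cone program (MISOCP). To handle large $N$, they replace the data by a few weighted representatives. Their main guarantee is that the smaller program still returns a \emph{nearly globally optimal} decision, whether the representatives are cluster centers (their Theorem~3) or a stratified sample (their Theorem~4).

Their proofs expand the variance and estimate the resulting terms, separately for each method. For clustering, a cross term introduces the range of $F$ and the square root of the cluster radius. For sampling, raw second moments introduce $\max|F|$ and a division by the standard deviation. All of this can be avoided, because \emph{the standard deviation is a seminorm}. Each of our theorems carries the number of its counterpart in~\cite{bsm}, and every statement about that paper refers to its arXiv version of May 2022.

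Our \emph{first contribution} is a proof of the clustering guarantee at full strength (Theorem~\ref{thm:cluster}). We pair each point with its center and apply the triangle inequality (Lemma~\ref{lem:couple}). The error is linear in the cluster radius and does not involve the range of $F$.

Our \emph{second contribution} is to obtain the sampling guarantee from the same lemma, by representing each stratum with two values, its mean plus or minus its standard deviation (Theorem~\ref{thm:strata}). Here we do \emph{not} prove the printed statement, since it is false (Section~\ref{sec:counter}). The original proof applies a tail bound for a fixed decision to a decision that depends on the sample. We recover the fixed-decision bounds in full, and we obtain the printed optimality gap with the failure probability multiplied by the number of feasible decisions. The complete proofs of Theorems~\ref{thm:cluster} and~\ref{thm:strata} (Appendices~\ref{app:couple} and~\ref{app:cluster}--\ref{app:strata}) take about a page and import only Hoeffding's inequality.

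Our \emph{final contribution} concerns the two preliminary theorems of~\cite{bsm}, which the main guarantee does not use. The discretization bound is another instance of Lemma~\ref{lem:couple} (Theorem~\ref{thm:grid}). The end to end bound has the same defect as the sampling bound, and we give a counterexample and a corrected version (Theorem~\ref{thm:learn}).

\textbf{Related work:}
The closest work is~\cite{bsm}, and we know of no other proof of its guarantees. The link between DRO and variance regularization that it uses comes from Duchi and Namkoong~\cite{dn}. Our tools are classical, and we claim only their application here. Lemma~\ref{lem:couple} is the one-dimensional Gelbrich bound~\cite{gelbrich}. Its consequence for mean--standard deviation objectives, with the same constant, appears in Nguyen et al.~\cite{nguyen} and Lanzetti et al.~\cite[Section 4.3]{lanzetti}. Maurer and Pontil~\cite{mp} used the Lipschitz continuity of a variance penalized mean, and proved concentration of the sample standard deviation through self-bounding functions. For the latter purpose we use a more elementary square root form of the Chernoff bound, which goes back to Okamoto~\cite{okamoto} for binomial variables.

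Bounding the error of scenario reduction by a transport cost is standard~\cite{dupacova,ruj}. Clustering guarantees for other DRO models are given by Wang et al.~\cite{wang} and Aigner et al.~\cite{aigner}. The union bound over decisions is the usual one in discrete sample average approximation~\cite{kleywegt}. Our counterexamples exploit the familiar overfitting of empirical optimizers in high dimension~\cite{sss,feldman}.

\section{Background, Notation and Preliminary Results}
We write $[N]=\{1,\ldots,N\}$, $Z$ for the set of feasible decisions and $X$ for the parameter space. As in~\cite{bsm}, maxima are assumed to be attained. Except in Section~\ref{sec:grid}, we assume that
\[
|F(\bz,\bx)-F(\bz,\bx')|\le\tau\|\bx-\bx'\|_2\qquad\text{for all }\bz\in Z,\ \bx,\bx'\in X.
\]

\textbf{The Regularized Objective}:
Fix $\xi\ge0$ and let $\rho=2\xi/N^2$. Let $\mu(\bz)=\frac1N\sum_iF(\bz,\hx_i)$, and let $\hVar(\bz)=\sum_i(F(\bz,\hx_i)-\mu(\bz))^2$ be the \emph{unnormalized} variance. The objective of~\cite{bsm} is $\cG(\bz)=\mu(\bz)-(\rho\hVar(\bz))^{1/2}$. For a random variable $U$ with standard deviation $\sd(U)$, define
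\[
\Phi(U)=\bbE U-\kappa\sd(U),\qquad\kappa=\sqrt{2\xi/N},\qquad\Lambda=\sqrt{1+\kappa^2}.
\]
Then $\cG(\bz)=\Phi(F(\bz,\hx_I))$, where $I$ is uniform on $[N]$.

\begin{lemma}\label{lem:couple}
Square integrable random variables $U,V$ on a common probability space satisfy
\[
(\bbE U-\bbE V)^2+(\sd(U)-\sd(V))^2\le\bbE(U-V)^2,
\]
and hence $|\Phi(U)-\Phi(V)|\le\Lambda\sqrt{\bbE(U-V)^2}$.
\end{lemma}

We pass from objectives to optimizers in the usual way. If $|g-\widehat g|\le\gamma$ on all of $Z$ and $\hz$ maximizes $\widehat g$, then for every $\bz\in Z$
\begin{equation}\label{eq:transfer}
g(\bz)\le\widehat g(\bz)+\gamma\le\widehat g(\hz)+\gamma\le g(\hz)+2\gamma.
\end{equation}

\textbf{Learned Parameters}:
The data may be predictions $\hx_i=f(b_i)$ of true values $\bx_i^*=f^*(b_i)\sim P^*$, where the features $b_i$ are i.i.d. Here $f^*\in\cF$ has zero risk under a loss $\cL$ with values in $[0,B]$, and $f$ minimizes the empirical loss over $\cF$ on $N_T$ i.i.d.\ training points from the same distribution. Let $\cR_n$ be the expected Rademacher complexity of $\cL\circ\cF$ on $n$ points. Let $\hz^{**}$ maximize the minimax objective $\min_{\bp\in\Delta}\sum_ip_iF(\bz,\hx_i)$, where $\Delta$ is the set of probability vectors with $\|\bp-\mathbf 1/N\|_2^2\le\rho$. Let $\bz^{**}$ be the corresponding maximizer for the $\bx_i^*$.

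\begin{theorem}\label{thm:learn}
Suppose that $Z$ is finite, $X$ has diameter $d_X$, and $\|\bx-\bx'\|_2\le\max(k\cL(\bx,\bx'),\epsilon)$ on $X$. With probability at least $1-2\delta-2\delta_1$, every $\bz\in Z$, and in particular $\bz^{**}$, satisfies
\[
\bbE_{P^*}F(\hz^{**},\bx)\ge\bbE_{P^*}F(\bz,\bx)-C/\sqrt N-2\tau\epsilon-\epsilon_N-\epsilon_{N_T}.
\]
Here $C=\sqrt2\,\tau d_X\big(\sqrt\xi+\sqrt{\log(|Z|/\delta_1)}\big)$ and $\epsilon_n=2\tau k(1+\sqrt{2\xi})r_n$, with $r_n=2\cR_n+B\sqrt{\log(1/\delta)/(2n)}$.
\end{theorem}

In~\cite{bsm}, $C$ does not depend on $Z$, and the coefficient of $\tau\epsilon$ is $1+2\sqrt\xi$. Our coefficient is at least as good when $\xi\ge1/4$. Section~\ref{sec:counter} shows that $C$ must depend on $Z$ and that no coefficient below $2$ is possible.

\section{Global Optimality after Discretization}\label{sec:grid}
Suppose that $F(\bz,\hx_i)=\sum_jn(z_j,\hx_i)/\sum_jd(z_j,\hx_i)$, where $n$ and $d$ are Lipschitz in $z_j$, and that $Z$ is a compact subset of a box in $\bbR^M$. The MISOCP of~\cite[Appendix A]{bsm} cuts each side of the box into $K$ equal pieces. Its binary variables select a grid point, at which $F$ is evaluated exactly. It therefore maximizes $\cG$ over the set $Z_K$ of feasible grid points, and $|Z_K|\le(K+1)^M$.

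We state two assumptions that are implicit in~\cite{bsm}: the denominators are positive on $Z$, and rounding down to the grid preserves feasibility. The second holds for the budget constraints used there.

\begin{theorem}\label{thm:grid}
Under these assumptions, $0\le\max_Z\cG-\max_{Z_K}\cG\le O(1/K)$.
\end{theorem}

\section{Scaling to Many Samples}
We now replace the data by weighted representatives, which gives a reduced objective $\hG$. Throughout this section, $\bz^*$ maximizes $\cG$ and $\hz$ maximizes $\hG$, both over $Z$. For the MISOCP, $Z$ is finite.

\textbf{Clustering}:
Let $\bc_i$ be the center of the cluster containing $\hx_i$, and suppose that $\|\hx_i-\bc_i\|_2\le\epsilon$ for all $i$. The reduced objective weights each center by the size of its cluster, so $\hG(\bz)=\Phi(F(\bz,\bc_I))$.

\begin{theorem}\label{thm:cluster}
Let $\bar\epsilon^{\,2}=\frac1N\sum_i\|\hx_i-\bc_i\|_2^2$. For any $Z$, finite or not, and any $\psi\ge0$,
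\[
|\cG(\hz)-\cG(\bz^*)|\le2\Lambda\tau\bar\epsilon\le2\Big(\tau\epsilon+\psi\sqrt{\frac{2\tau\epsilon\xi}{N}}+\frac{2\tau\epsilon\xi}{\sqrt N}\Big).
\]
\end{theorem}

The last expression is the bound of~\cite{bsm}, where $\psi^2$ is assumed to bound the oscillation of $F$. That assumption is thus unnecessary. Moreover, $\bar\epsilon^{\,2}$ is the $k$-means cost, so the $k$-means criterion minimizes our bound.

\textbf{Stratified Sampling}:
Partition the data into $T$ strata, where stratum $t$ has $C_t$ points and diameter at most $d_t$. Draw $N_t$ points independently and uniformly from stratum $t$, and give each draw weight $C_t/(NN_t)$. Let $\hmu(\bz)$ and $\hs(\bz)$ be the mean and standard deviation of $F(\bz,\cdot)$ under these weights. As in the appendix of~\cite{bsm}, the reduced objective is $\hG=\hmu-\kappa\hs$. The full objective is $\cG=\mu-\kappa\sigma$, where $\sigma^2=\hVar/N$. Define
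\[
\pi(s)=\sum_{t\in[T]}\exp\Big(-\frac{2N_ts^2}{\tau^2d_t^2}\Big),
\]
reading a term with $\tau d_t=0$ as zero.

\begin{lemma}\label{lem:strata}
For each fixed $\bz$ and each $s>0$,
\[
P\big(|\hmu-\mu|>s\big)\le2\pi(s),\qquad P\big((\hmu-\mu)^2+(\hs-\sigma)^2>7s^2\big)\le4\pi(s).
\]
\end{lemma}

This lemma implies both sampling lemmas of~\cite{bsm} (see Appendix~\ref{app:strata}). A union bound turns it into a guarantee for $\hz$.

\begin{theorem}\label{thm:strata}
Let $Z$ be finite.

(a) For $s>0$, with probability at least $1-4|Z|\pi(s)$ we have $|\cG(\hz)-\cG(\bz^*)|\le2\sqrt7\,\Lambda s$.

(b) Suppose that $|F|\le D$ with $D>0$. Let $\epsilon>0$, $N_*=\min_tN_t$ and
\[
\beta=2\sum_t\exp\Big(-\frac{2\sqrt{N_*}\epsilon^2}{\tau^2d_t^2}\Big)+4\sum_t\exp\Big(-\frac{2\sqrt{N_*}\epsilon^2}{4\tau^2d_t^2D^2}\Big).
\]
With probability at least $1-|Z|\beta$, for every $\bz\in Z$ with $\hVar(\bz)>0$,
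\begin{equation}\label{eq:printed}
|\cG(\hz)-\cG(\bz^*)|\le\frac{2\epsilon}{N_*^{1/4}}\Bigg(1+2\sqrt{\frac{\xi}{\hVar(\bz)}}\Bigg).
\end{equation}
\end{theorem}

Theorem~4 of~\cite{bsm} asserts~\eqref{eq:printed} with probability $1-\beta$ and leaves $\bz$ unspecified. Part~(b) covers every choice of $\bz$. The factor $|Z|$ costs little for large samples. Replacing $\epsilon$ by $\sqrt2\epsilon$ squares each exponential in $\beta$. So once each of them is at most $1/|Z|$, the printed probability $1-\beta$ is valid for $\sqrt2$ times the printed bound.

By part~(a), the gap is at most $\gamma$ with probability at least $1-\delta$ whenever
\begin{equation}\label{eq:size}
N_t\ge14\Lambda^2\tau^2d_t^2\gamma^{-2}\log(4T|Z|/\delta)\qquad\text{for all }t.
\end{equation}
For the MISOCP, $\log|Z|\le M\log(K+1)$.

\section{Counterexamples}\label{sec:counter}
We show that Theorems~4 and~1 of~\cite{bsm} cannot be proved as printed. The value $\xi\ge0$ is arbitrary and fixed.

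\subsection{Stratified Sampling in Facility Location}
We use the maximum capture model of~\cite{bsm} with $N=n^3$ clients and sites $0,1,\ldots,N$. A decision is a binary vector that opens exactly $n\ge2$ sites, and
\[
F(\bz,\bx)=\frac{A}{1+A},\qquad A=\sum_jz_je^{x_j}.
\]
Since $\|\nabla_{\bx}F\|_1=A/(1+A)^2$, we may take $\tau=1/4$ and $D\le1$. Client $i$ has $e^{x_0}=1$, $e^{x_i}=9n$, and $e^{x_j}=1/(9n)$ for all other $j$. Call client $i$ \emph{served} if site $i$ is open. A served client has $F\ge1-1/(9n)$. An unserved client has $F\le10/19$, and has $F=1/10$ if site $0$ is closed. We use one stratum, of diameter $2\sqrt2\log(9n)$, with $n$ draws and $\epsilon=1$, and we let $n\to\infty$.

\textbf{The printed guarantee:}
We have $\beta\le6\exp(-\sqrt n/\log^2(9n))\to0$. For every decision, there are $n-1$ disjoint pairs consisting of a served and an unserved client. The utilities in a pair differ by more than $1/3$, so $\hVar(\bz)\ge(n-1)/18$ for all $\bz\in Z$. Whichever $\bz$ is meant in~\eqref{eq:printed}, the printed theorem thus promises a gap of $O(n^{-1/4})$ with probability tending to one.

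\textbf{The actual gap:}
With probability at least $1-1/(2n)$, the draws are distinct. Opening the sites of the sampled clients then gives them all the same utility, so $\hG\ge1-1/(9n)$. Any other decision leaves a sampled client unserved, so $\hG\le\hmu\le1-9/(19n)$. Hence $\hz$ opens exactly the sampled sites, and $\cG(\hz)\le1/10+n^{-2}$. A decision that opens site $0$ gives every client a utility in $[1/2,1]$, so $\cG(\bz^*)\ge1/2-\kappa$. The gap is therefore at least $2/5-o(1)$ with probability tending to one.

In this example $\log|Z|=O(n\log n)$, and $n$ draws do not suffice for $\gamma=1/3$. So~\eqref{eq:size} is tight here up to powers of $\log n$.

\subsection{Learned Parameters}
Fix $\epsilon>0$ with $(1+2\sqrt\xi)\epsilon<1$. Let $\cL(\bx,\bx')$ be the indicator of $\|\bx-\bx'\|_2>\epsilon$, and take $k=3$ and $N_T=N$. In both examples below, $\tau=1$, $d_X\le3$, $\cF=\{f^*,f\}$ and $\|f(b)-f^*(b)\|_2=\epsilon$ for all $b$. Both regressors then have zero loss, so $f$ is an empirical risk minimizer and $\cR_N=0$. The printed bound on the utility gap is $(1+2\sqrt\xi)\epsilon+o(1)$ as $N\to\infty$.

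\textbf{Dependence on $Z$:}
Let $X$ be the product of $[0,2]$, as coordinate $0$, and the probability simplex in $\bbR^{N^2}$. For $b$ uniform on $[N^2]$, let $f^*(b)=(1+\epsilon/2,\be_b)$ and $f(b)=(1-\epsilon/2,\be_b)$, where $\be_b$ is a coordinate vector. Decisions are binary vectors with $Nz_0+\sum_{j\ge1}z_j\le N$, and $F(\bz,\bx)=\max_jz_jx_j$. The true data select $z_0=1$, whose true utility is $1+\epsilon/2$. On the predicted data, that decision has value $1-\epsilon/2$, while selecting all sampled indices has value $1$. So $\hz^{**}$ has $z_0=0$ and true utility at most $1/N$. The gap exceeds $1-1/N$, which contradicts the printed bound.

\textbf{The coefficient $2$:}
Take $Z=\{-1,1\}$, $X=[-1,1]$ and $F(z,x)=zx$. Let $f^*\equiv(1-\theta)\epsilon$ and $f\equiv-\theta\epsilon$, where $\theta>0$ is arbitrarily small. The two optimal decisions are $1$ and $-1$, so the gap is $2(1-\theta)\epsilon$ for every $N$.

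\section{Conclusion}
One coupling inequality controls the variance regularized objective under discretization, clustering and stratified sampling. The two deterministic guarantees of~\cite{bsm} follow directly, the clustering guarantee in a stronger form. The two probabilistic guarantees need a term for the size of the decision set, and with that term they too have short proofs. For particular choice models, it may be possible to replace $\log|Z|$ by a smaller measure of complexity.

\appendix

\section{Proof of Lemma~\ref{lem:couple}}\label{app:couple}
\begin{proof}
Since $\sd(U)$ is the $L^2$ norm of $U-\bbE U$, the triangle inequality gives $|\sd(U)-\sd(V)|\le\sd(U-V)$. Squaring and adding $(\bbE U-\bbE V)^2$ gives the first claim. The second follows by Cauchy--Schwarz with the vector $(1,-\kappa)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:learn}}
\begin{proof}
We use the Rademacher bound~\cite[Theorem 3.3]{mohri}. For $n$ i.i.d.\ points and either fixed sign, with probability at least $1-\delta$, all members of $\cF$ satisfy $\pm(\text{risk}-\text{empirical loss})\le r_n$. The training loss of $f$ is zero. Applying the bound once to each sample gives $\frac1N\sum_i\cL(\hx_i,\bx_i^*)\le r_N+r_{N_T}$ with probability at least $1-2\delta$.

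Write $u_i=F(\bz,\bx_i^*)$, and let $\bar u$ be their average. The values of $F(\bz,\cdot)$ lie in an interval of length $\tau d_X$, whose midpoint we call $c$. For all $\bz\in Z$ and $\bp\in\Delta$,
\begin{align*}
\Big|\sum_ip_iF(\bz,\hx_i)-\sum_ip_iu_i\Big|&\le\tau\epsilon+\tau k(1+\sqrt{2\xi})(r_N+r_{N_T}),\\
\Big|\sum_ip_iu_i-\bar u\Big|=\Big|\sum_i(p_i-\tfrac1N)(u_i-c)\Big|&\le\tau d_X\sqrt{\xi/(2N)},\\
|\bar u-\bbE_{P^*}F(\bz,\bx)|&\le\tau d_X\sqrt{\log(|Z|/\delta_1)/(2N)}.
\end{align*}
The first line uses $\|\hx_i-\bx_i^*\|_2\le\epsilon+k\cL(\hx_i,\bx_i^*)$, $\sum_ip_i=1$ and $0\le p_i\le(1+\sqrt{2\xi})/N$. The second is Cauchy--Schwarz. The third holds for all $\bz$ with probability at least $1-2\delta_1$, by Hoeffding's inequality (stated in~\eqref{eq:tails}) and a union bound. Add the three lines, minimize over $\bp$, and apply~\eqref{eq:transfer}.
\end{proof}

\section{Proof of Theorem~\ref{thm:grid}}
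\begin{proof}
On the compact set $Z$, the numerators are bounded and the denominators are bounded away from zero. So the functions $F(\cdot,\hx_i)$ have a common Lipschitz constant $L$ for $\|\cdot\|_\infty$. Round a maximizer $\bz$ of $\cG$ down to $\bz'\in Z_K$. If $w$ is the longest side of the box, Lemma~\ref{lem:couple} with $U=F(\bz,\hx_I)$ and $V=F(\bz',\hx_I)$ gives $\cG(\bz)-\cG(\bz')\le\Lambda Lw/K$. The lower bound holds because $Z_K\subseteq Z$.
\end{proof}

\section{Proof of Theorem~\ref{thm:cluster}}\label{app:cluster}
\begin{proof}
Lemma~\ref{lem:couple} with $U=F(\bz,\hx_I)$ and $V=F(\bz,\bc_I)$ gives $|\cG(\bz)-\hG(\bz)|\le\Lambda\tau\bar\epsilon$ for every $\bz$. The first inequality follows from~\eqref{eq:transfer}. The second holds because $\bar\epsilon\le\epsilon$ and $\Lambda\le1+\xi/N\le1+2\xi/\sqrt N$.
\end{proof}

\section{Proof of Lemma~\ref{lem:strata}}
Let $\overline W$ be the average of $n$ independent copies of a variable $W\in[0,1]$ with mean $p$. For $u>0$,
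\begin{equation}\label{eq:tails}
P\big(|\overline W-p|>u\big)\le2e^{-2nu^2},\qquad P\Big(\big|\sqrt{\overline W}-\sqrt p\big|>u\Big)\le2e^{-nu^2}.
\end{equation}
The first is Hoeffding's inequality~\cite{hoeffding}. The second is trivial if $p=0$. Otherwise, for $q>0$ define $\lambda$ by $e^\lambda=\sqrt{q/p}$. Convexity gives $\bbE e^{\lambda W}\le1+p(e^\lambda-1)\le e^{\sqrt{pq}-p}$ and $\lambda q\ge(1-e^{-\lambda})q=q-\sqrt{pq}$. By Markov's inequality, $P(\lambda\overline W\ge\lambda q)\le e^{-n(\sqrt q-\sqrt p)^2}$. Now take $\sqrt q=\sqrt p\pm u$, noting that the lower tail is empty if $u\ge\sqrt p$.

\begin{proof}[Proof of the lemma]
The sampled utilities $Y_1,\ldots,Y_{N_t}$ in stratum $t$ are i.i.d.\ in an interval of length $\tau d_t$. Let $\mu_t,\sigma_t$ be their true mean and standard deviation, and let $\hmu_t,\hs_t$ be the empirical ones, with divisor $N_t$. Put
\[
\ts_t^2=\frac1{N_t}\sum_j(Y_j-\mu_t)^2=\hs_t^2+(\hmu_t-\mu_t)^2,\qquad\text{so that}\quad|\ts_t-\hs_t|\le|\hmu_t-\mu_t|.
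\]
Apply the first bound of~\eqref{eq:tails} to the $Y_j$ rescaled to $[0,1]$, and the second to $(Y_j-\mu_t)^2/(\tau d_t)^2$. (A stratum with $\tau d_t=0$ has no error.) Each of the events
\[
|\hmu_t-\mu_t|\le s\ \text{ for all }t,\qquad\qquad|\ts_t-\sigma_t|\le\sqrt2\,s\ \text{ for all }t
\]
then fails with probability at most $2\pi(s)$. The first event implies $|\hmu-\mu|\le s$ by averaging. Together they imply $|\hs_t-\sigma_t|\le(1+\sqrt2)s$ for all $t$.

Fix a sample for which both events hold. Choose a stratum $t$ with probability $C_t/N$ and an independent fair sign $\omega$, and set
\[
U=\mu_t+\omega\sigma_t,\qquad V=\hmu_t+\omega\hs_t.
\]
Given $t$, these have the same first two moments as the utility in stratum $t$ and in its sample, respectively. So $U$ has mean $\mu$ and standard deviation $\sigma$, and $V$ has mean $\hmu$ and standard deviation $\hs$. By Lemma~\ref{lem:couple},
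\[
(\hmu-\mu)^2+(\hs-\sigma)^2\le\sum_t\frac{C_t}N\Big[(\hmu_t-\mu_t)^2+(\hs_t-\sigma_t)^2\Big]\le(4+2\sqrt2)s^2<7s^2.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:strata}}\label{app:strata}
\begin{proof}
Fix a decision. By Lemma~\ref{lem:strata} and Cauchy--Schwarz, $|\hG-\cG|\le\sqrt7\Lambda s$ except with probability at most $4\pi(s)$. A union bound over $Z$ and~\eqref{eq:transfer} give~(a).

For~(b), use the two parts of Lemma~\ref{lem:strata} with $s=\eta$ and $s=\eta/(2D)$. For a fixed decision, the inequalities
\begin{equation}\label{eq:pointwise}
|\hmu-\mu|\le\eta,\qquad\kappa|\hs-\sigma|\le\frac{\sqrt7\kappa\eta}{2D}\le2\eta\sqrt{\frac{\xi}{ND^2}}
\end{equation}
fail with probabilities at most $2\pi(\eta)$ and $4\pi(\eta/(2D))$. For $\eta=\epsilon N_*^{-1/4}$, these sum to at most $\beta$. A union bound over $Z$ and~\eqref{eq:transfer} give~\eqref{eq:printed}, because $\hVar(\bz)\le ND^2$ for every $\bz$.
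\end{proof}

With $\eta=\epsilon$, the inequalities~\eqref{eq:pointwise} and $\hVar\le ND^2$ also give Lemmas~2 and~3 of~\cite{bsm}, with their stated probabilities $1-2\pi(\epsilon)$ and $1-4\pi(\epsilon/(2D))$.

\end{document}
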